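# Critical Exponents for Additive Distance-based Kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study kernels that add up $n$ one-dimensional similarities, and ask which of their positive real powers are again positive semi-definite (p.s.d.). For the Canberra similarity the valid exponents are exactly the integers and the numbers $\alpha\ge n-1$. The same holds for the Maximum, $\chi^2$, intersection and matching similarities. The threshold is $n$ for Gower's similarity on the unit cube, and $2n-1$ for the truncated Euclidean similarity. These thresholds do not depend on the weights of the variables, and they guarantee validity for samples of any size. The first comes from a description of all continuous functions that keep p.s.d. every sum of $n$ *quotient kernels*, a class modelled on the Canberra similarity. Vectors with variables of mixed types are also treated.

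## 1 Introduction

A simple way to build a kernel for vectors is to compare them one variable at a time and average the results. Gower's coefficient (Gower (1971)) has this form, and so do the additive kernels of computer vision (Vedaldi and Zisserman (2012)). Belanche, Vázquez and Vázquez (2007) added two members to the family, the *Canberra kernel* and the *truncated Euclidean kernel*, and proved that both are positive semi-definite (p.s.d.).

A learning machine with an additive kernel can only fit additive functions. The usual remedy is to raise the kernel to an integer power, which brings in interactions between variables. Can this degree be tuned as a real parameter? For general kernels it cannot, since every non-integer power fails on some sufficiently large kernel matrix. The kernels above have a special structure, however, and the question does not seem to have been asked for them.

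We answer it here. Each of these kernels has a *critical exponent*, fixed by the number $n$ of variables. From that exponent on every power is valid, and below it only the integers are. It equals $n-1$ for the Canberra kernel, $n$ for Gower's kernel on the unit cube, and $2n-1$ for the truncated Euclidean kernel. The Canberra case rests on writing the similarity as $2\min(x,y)/(x+y)$. For the class of quotients of this kind we determine, for every $n$, all the continuous functions that keep sums of $n$ terms p.s.d.

Section 2 introduces the kernels and discusses earlier work. Section 3 states the result on powers, interprets it, and gives a common lower bound. Sections 4, 5 and 6 deal in turn with the truncated, Canberra and Gower similarities. Section 7 combines them.

## 2 Additive kernels and their Hadamard functions

By a kernel we mean a real symmetric function of two arguments. It is p.s.d. if all its finite kernel matrices are. Functions of kernels are always Hadamard functions, that is, they act entry by entry. We consider kernels of the form

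$$S(\mathbf x,\mathbf y)=c+\sum_{j=1}^n w_j\,s_j(x_j,y_j),\qquad c\ge0,\quad w_j>0,\tag{1}$$

where each $s_j$ is one of the following similarities:

$$s_{TrE}(x,y)=(1-|x-y|)_+\qquad\text{(Truncated Euclidean)}\tag{2}$$

$$s_{Gow}(x,y)=1-|x-y|\qquad\text{(Gower)}\tag{3}$$

$$s_{Can}(x,y)=1-\frac{|x-y|}{x+y}=\frac{2\min(x,y)}{x+y}\qquad\text{(Canberra)}\tag{4}$$

$$s(x,y)=1-\frac{|x-y|}{\max(x,y)}=\frac{\min(x,y)}{\max(x,y)}\qquad\text{(Maximum)}\tag{5}$$

$$s(x,y)=\frac{2xy}{x+y}=\frac{2}{1/x+1/y}\qquad(\chi^2)\tag{6}$$

$$s(x,y)=\min(x,y)\qquad\text{(intersection)}\tag{7}$$

$$s(x,y)=\mathbf 1[x=y]\qquad\text{(matching)}\tag{8}$$

The domain is $\mathbb R$ for (2), $[0,1]$ for (3), $(0,\infty)$ for (4)–(7), and any set with at least two elements for (8). The Canberra kernel of Belanche et al. (2007), with parameters $\sigma_j\ge1$, is (1) with $w_j=1/(n\sigma_j)$ and $c=1-\sum w_j$. Their truncated Euclidean kernel is (1) with $w_j=1/n$ and $c=0$, after rescaling the variables.

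Power series with non-negative coefficients preserve the p.s.d. property, and no other functions do so for all kernels (Schoenberg (1942), Vasudeva (1979)). For $N\times N$ p.s.d. matrices with non-negative entries, FitzGerald and Horn (1977) proved that the valid positive exponents are the integers and the numbers $\alpha\ge N-2$. Bouthat and Guillot (2026) have recently found all the functions that work for a fixed $N$. In our setting $N$ is the sample size, so these theorems yield no non-integer power that is valid as a kernel.

The closest result that is free of $N$ belongs to the tradition of the criterion of Pólya (1949). The kernel $(1-\|\mathbf x-\mathbf y\|_1)_+^\alpha$ is p.s.d. on $\mathbb R^n$ exactly when $\alpha\ge2n-1$ (Berens and Xu (1997)). Restricted to a box, this shows that $\alpha\ge 2n-1$ suffices for Gower's kernel. We lower that bound to the sharp value $n$, and we know of no earlier determination of the valid exponents for the other sums. In other directions, Porcu et al. (2006) apply completely monotone functions to sums of variograms, and Barbosa and Menegatto (2020) build kernels from functions of a single quotient of negative definite kernels. One step of our Section 5 is taken from the work of Szegő (1933) and Scott and Sokal (2014), as indicated there.

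We use the following standard facts. The first two are in Berg et al. (1984, Ch. 3).

* **(F1)** Sums, products, pointwise limits and convergent integrals (against positive measures) of p.s.d. kernels are p.s.d.
* **(F2)** A kernel $M$ is *conditionally negative definite* (c.n.d.) if $\sum\gamma_i\gamma_lM(x_i,x_l)\le0$ whenever $\sum\gamma_i=0$. In that case $e^{-\tau M}$ is p.s.d. for all $\tau>0$.
* **(F3)** A smooth function $v$ on $(0,\infty)$ is *completely monotone* (c.m.) if $(-1)^kv^{(k)}\ge0$ for all $k\geq 0$. Equivalently, it is the Laplace transform of a positive measure on $[0,\infty)$. Products and finite pointwise limits of c.m. functions are c.m. (Schilling et al. (2012, Ch. 1)).
* **(F4)** If $v$ is continuous on $(0,\infty)$ and the kernel $v(x+y)$ is p.s.d., then $v$ is the two-sided Laplace transform of a positive measure (Akhiezer (1965, Ch. 5)). If $v$ is also bounded at infinity, it is therefore c.m.

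We write $\mathbb N=\{1,2,\dots\}$, $\Delta_hf(t)=f(t+h)-f(t)$ and $[\alpha]_k=\alpha(\alpha-1)\cdots(\alpha-k+1)$. Given $t_1,\dots,t_n\ge0$ and $J\subseteq\{1,\dots,n\}$, put $\Delta_J=\prod_{j\in J}\Delta_{t_j}$. Expanding $\prod_j(I+\Delta_{t_j})$ gives the familiar decomposition into interactions,

$$f(c+t_1+\dots+t_n)=\sum_J\Delta_Jf(c).\tag{9}$$

## 3 Critical exponents and their meaning

**Theorem 1.** *Fix $n\ge1$, the weights $w_j$ and the constant $c$ in (1), and let $\alpha>0$.*

*(a) If every $s_j$ is one of (4)–(8), then $S^\alpha$ is p.s.d. if and only if $\alpha\in\mathbb N$ or $\alpha\ge n-1$.*

*(b) If every $s_j$ is $s_{Gow}$ and $c=0$, then $S^\alpha$ is p.s.d. if and only if $\alpha\in\mathbb N$ or $\alpha\ge n$.*

*(c) If every $s_j$ is $s_{TrE}$, then $S^\alpha$ is p.s.d. if and only if $\alpha\in\mathbb N$ or $\alpha\ge 2n-1$.*

With two variables, for example, the exponent $3/2$ is valid for the Canberra kernel and invalid for Gower's. The exponent $5/2$ is valid for Gower's kernel and invalid for the truncated one. This last difference arises naturally. If new observations fall outside the range used to normalize Gower's similarity, and negative values are clipped to zero, then (3) turns into (2) and a valid exponent may cease to be so.

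The existence of a critical exponent is not automatic, even when all powers of each summand are p.s.d. Take the sum of $n\ge2$ one-dimensional RBF kernels $e^{-(x_j-y_j)^2}$. If its $\alpha$-th power is p.s.d., then $\varphi=\psi^\alpha$, with $\psi(u)=n-1+e^{-u^2}$, is a multiple of a characteristic function. A characteristic function that is analytic at $0$ is either entire or has a singularity on the imaginary axis (Lukacs (1970, Theorem 7.1.1)). Since $\psi>0$ on that axis, $\varphi$ is entire. The residue of $\varphi'/\varphi=\alpha\psi'/\psi$ at one of the (simple) complex zeros of $\psi$ then shows that $\alpha\in\mathbb N$.

Integer exponents are always valid, by (F1). We begin with a lower bound for the others. It uses signs of finite differences, in the spirit of Horn (1969).

**Lemma 1.** *Let $f(t)=t^\alpha$, where $\alpha>0$ is not an integer. If $k>\alpha$, $h_1,\dots,h_k>0$ and $c\ge0$, then $\Delta_{h_1}\cdots\Delta_{h_k}f(c)$ is non-zero and has the sign of $[\alpha]_k$. For $k=\lceil\alpha\rceil+1$ it is negative.*

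PROOF. For $c>0$ the difference equals $[\alpha]_k\int(c+\sum u_i)^{\alpha-k}\,du$, over the box $\prod[0,h_i]$. Monotone convergence extends this formula to $c=0$. When $k=\lceil\alpha\rceil+1$, only the last factor of $[\alpha]_k$ is negative. ∎

The next lemma removes one variable from a kernel.

**Lemma 2.** *Let $f$ be continuous on $[0,\infty)$, let $R\ge0$ be a kernel on a set $Y$, and let $s$ be one of (2)–(8), with domain $X$. Suppose that $f(R+ws)$ is p.s.d. on $Y\times X$, where $w>0$. Then $f(R+w)$ and $(\Delta_wf)(R)$ are p.s.d. on $Y$. If $s=s_{TrE}$, so is $(\Delta_{w/2}^2f)(R)$.*

PROOF. For any points $x_i\in X$ and real numbers $\gamma_i$, the kernel

$$\sum_{i,l}\gamma_i\gamma_l\,f\big(R+w\,s(x_i,x_l)\big)$$

is p.s.d. on $Y$, as one sees by using product coefficients on $Y\times X$. A single point with $s(x,x)=1$ gives $f(R+w)$. We obtain $(\Delta_wf)(R)$, directly or as a limit, from two points:

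* for (2), (3) and (8), two points of similarity zero, with coefficients $\pm1/\sqrt2$;
* for (4) and (5), the points $1$ and $x\to\infty$, with the same coefficients;
* for (6) and (7), the points $1$ and $x\to0$, with coefficients $\pm1$.

For the last claim take $x_i=i/2$ and $\gamma_i=(-1)^i/\sqrt{2L}$, for $1\le i\le2L$. The coefficients add up to zero, so we may subtract $f(R)$ from every term. Only the pairs with $|i-l|\le1$ remain, and they give

$$\big(f(R+w)-f(R)\big)-\frac{2L-1}{L}\big(f(R+w/2)-f(R)\big).$$

This tends to $(\Delta^2_{w/2}f)(R)$ as $L\to\infty$. ∎

**Proposition 1.** *Let exactly $q$ of the similarities in (1) be $s_{TrE}$, and let $\alpha>0$. If $S^\alpha$ is p.s.d., then $\alpha\in\mathbb N$ or $\alpha\ge n+q-1$.*

PROOF. Otherwise $\alpha$ is not an integer and $k=\lceil\alpha\rceil+1\le n+q$. Remove the variables one by one with Lemma 2. Each can contribute zero or one difference, and a truncated variable can also contribute two. We can therefore collect exactly $k$ differences. The result is a non-negative $k$-th difference of $t^\alpha$, which contradicts Lemma 1. ∎

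## 4 Sums of truncated Euclidean similarities

The kernel $(b-|x-y|)_+$ is p.s.d. on $\mathbb R$ for every $b\ge0$ (Belanche et al. (2007, Section 4)). We use mixtures of these kernels one variable at a time, which is Pólya's argument.

**Lemma 3.** *Let $f\in C^{2q}(0,\infty)$ and let $R\ge0$ be a kernel on $Y$. Suppose that $f^{(k)}(c+R)$ is p.s.d. for all $c>0$ and $0\le k\le2q$. Then $f\big(c+R+\sum_{j=1}^q w_js_{TrE}(x_j,y_j)\big)$ is p.s.d. on $Y\times\mathbb R^q$ for all $c>0$ and $w_j>0$.*

PROOF. We use induction on $q$, the case $q=0$ being the hypothesis. Let $R'$ be $R$ plus the first $q-1$ terms of the sum, and let $T=w\,s_{TrE}(x,y)$ be the last term. Taylor's formula reads

$$f(c+R'+T)=f(c+R')+T\,f'(c+R')+\int_0^w(T-a)_+\,f''(c+a+R')\,da .$$

The kernel $(T-a)_+=(w-a-w|x-y|)_+$ is p.s.d. The induction hypothesis applies to $f$, $f'$ and $f''$, so every term is p.s.d. ∎

**Theorem 2.** *Let $f$ be continuous on $[0,\infty)$ and let all $n$ similarities in (1) be $s_{TrE}$. Then $f(S)$ is p.s.d. for every choice of $c$ and of the weights if and only if $\Delta_h^kf\ge0$ on $[0,\infty)$ for all $h>0$ and $0\le k\le2n$.*

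PROOF. For necessity, give weight $2h$ to $\lfloor k/2\rfloor$ variables, and weight $h$ to one more if $k$ is odd. Let the other weights tend to zero. Lemma 2 gives $\Delta_h^kf(c)\ge0$.

For sufficiency, let $f_\varepsilon$ be the average of the translates $f(\cdot+u)$ against a smooth probability density supported in $(0,\varepsilon)$. It is smooth and satisfies the same inequalities, so $f_\varepsilon^{(k)}\ge0$ for $k\le2n$. Apply Lemma 3 with $R=0$ on a one-point set, and let $\varepsilon\to0$. The case $c=0$ follows by continuity. ∎

If $\alpha\ge2n-1$, then $[\alpha]_k\ge0$ for all $k\le2n$, so $t^\alpha$ satisfies the condition of Theorem 2. Together with Proposition 1, this proves Theorem 1(c).

## 5 Sums of Canberra-type similarities

The method of Section 4 spends two derivatives of $f$ on each variable. To reach the exponent $n-1$ we can spend only one, so we need other building blocks.

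**Definition 1 (quotient kernel).** *A kernel $m\ge0$ is ultrametric if $m(x,z)\ge\min\{m(x,y),m(y,z)\}$ for all $x,y,z$. A quotient kernel is a kernel $K=m/M$, where $m$ is ultrametric and $M$ is strictly positive and c.n.d.*

Non-negative constants, $\min(x,y)$ and $\mathbf 1[x=y]$ are ultrametric. The kernels $1$, $x+y$, $1/x+1/y$ and $\max(x,y)=x+y-\min(x,y)$ are c.n.d. Hence (4)–(8) are quotient kernels. They remain so when multiplied by a weight or regarded as kernels on a product space.

For $\lambda>0$ and $t\ge0$ define

$$G_\lambda(t)=\int_0^t\frac{e^{-\lambda/u}}{u}\,du,\qquad\text{so that}\qquad G_\lambda(1/x)=\int_\lambda^\infty e^{-\tau x}\,\frac{d\tau}{\tau}.\tag{10}$$

**Lemma 4.** *If $K$ is a quotient kernel, then $G_\lambda(K)$ is p.s.d. for every $\lambda>0$.*

PROOF. A change of variable in (10) gives

$$G_\lambda(m/M)=\int_0^\infty\mathbf 1[m>\lambda/\tau]\;e^{-\tau M}\,\frac{d\tau}{\tau},\tag{11}$$

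which also holds where $m=0$. The relation $m(x,y)>\lambda/\tau$ is symmetric and transitive. After reordering the points, its indicator matrices consist of diagonal blocks of ones, with zeros elsewhere. They are therefore p.s.d., and the claim follows from (F1) and (F2). ∎

**Theorem 3.** *Let $n\ge1$ and let $f$ be continuous on $[0,\infty)$. The following are equivalent.*

*(a) The kernel $f(K_1+\dots+K_n)$ is p.s.d. for all quotient kernels $K_1,\dots,K_n$ on any common set.*

*(b) The kernel $f\big(\sum_{j=1}^n\frac{\min(a_j,b_j)}{x_j+y_j}\big)$, with arguments $(\mathbf a,\mathbf x)$ and $(\mathbf b,\mathbf y)$, is p.s.d. on $[0,\infty)^n\times(0,\infty)^n$.*

*(c) On $(0,\infty)$ the function $f$ is smooth, $f,f',\dots,f^{(n-1)}$ are non-negative, and $x^{-1}f^{(n)}(1/x)$ is c.m.*

*If these conditions hold for $f$, they hold for $f(c+\cdot)$ for every $c>0$.*

PROOF. Clearly (a) implies (b). The first three steps show that (c) implies (a), and the fourth that (b) implies (c).

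*First step.* Assume (c). For $k<n$ the function $f^{(k)}$ is non-negative and non-decreasing. It thus extends continuously to $0$, and $f^{(k)}(t)=f^{(k)}(0)+\int_0^tf^{(k+1)}$. We claim that for $1\le k\le n$ there is a positive measure $\nu_k$ on $(0,\infty)$ with

$$f^{(k)}(u)=\int\frac{e^{-\lambda/u}}{u}\,\nu_k(d\lambda),\qquad u>0.\tag{12}$$

By (F3), such a formula holds as soon as $x^{-1}f^{(k)}(1/x)$ is c.m. The measure has no atom at $0$, because $f^{(k)}$ is integrable near the origin. This settles $k=n$. If (12) holds for some $k\ge2$, then

$$\frac1x\,f^{(k-1)}\Big(\frac1x\Big)=\frac1x\Big(f^{(k-1)}(0)+\int G_\lambda(1/x)\,\nu_k(d\lambda)\Big),$$

which is c.m. by (10). The claim follows by descending induction.

*Second step.* We now separate the variables in $f^{(k)}(u_1+\dots+u_k)$. The device goes back to Szegő (1933). It is a case of the series construction of Scott and Sokal (2014), written here with Gaussian densities. On the complex plane let

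$$p_u(z)=\frac{1}{\pi u}\,e^{-|z|^2/u},\qquad\text{so that}\qquad p_u*p_{u'}=p_{u+u'}.$$

Equation (12) says that $f^{(k)}(u)=\pi\int p_u(\sqrt\lambda)\,\nu_k(d\lambda)$. Writing out the convolution, we get

$$f^{(k)}(u_1+\dots+u_k)=\int_{\mathbb C^k}\prod_{j=1}^kp_{u_j}(z_j)\;\rho_k(d\mathbf z).\tag{13}$$

Here $\rho_k$ is the image of the positive measure $\pi\,\nu_k(d\lambda)\,dz_1\cdots dz_{k-1}$ obtained by setting $z_k=\sqrt\lambda-z_1-\dots-z_{k-1}$, and $dz$ denotes area. It gives no mass to the sets $\{z_j=0\}$.

The same convolution formula shows that $f^{(n)}(c+u)$ is a positive mixture of the functions $u\mapsto p_u(z)$. Since $x^{-1}p_{1/x}(z)=\pi^{-1}e^{-|z|^2x}$, the function $f(c+\cdot)$ satisfies (c) too.

*Third step.* Let $J$ have $k\ge1$ elements, and label the coordinates of $\mathbb C^k$ by $J$. Integrating (13) over the box $\prod_{j\in J}[0,t_j]$, with Tonelli's theorem, gives

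$$\Delta_Jf(0)=\pi^{-k}\int_{\mathbb C^k}\prod_{j\in J}G_{|z_j|^2}(t_j)\;\rho_k(d\mathbf z).\tag{14}$$

Substitute $t_j=K_j(x,y)$. By Lemma 4 and (F1), the right-hand side is a p.s.d. kernel. The empty set contributes the constant $f(0)\ge0$ to (9). Every term of (9) is thus p.s.d., which proves (a).

*Fourth step.* Assume (b). Fix $1\le k\le n$, $h>0$ and $0\le a<a'$. We evaluate the quadratic form on a product set with product coefficients, choosing the pairs $(a_j,x_j)$ as follows:

* for $j>k$, the single pair $(0,\frac12)$, with coefficient $1$;
* for $2\le j\le k$, the pairs $(0,\frac12)$ and $(h,\frac12)$, with coefficients $-1$ and $1$;
* for $j=1$, pairs $(a,\xi_i)$ and $(a',\xi_i)$, with coefficients $-\gamma_i$ and $\gamma_i$, for arbitrary $\xi_i>0$ and real $\gamma_i$.

The form then equals $\sum_{i,l}\gamma_i\gamma_l\,v(\xi_i+\xi_l)$, where

$$v(x)=(\Delta_h^{k-1}f)(a'/x)-(\Delta_h^{k-1}f)(a/x).$$

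The function $v$ is continuous and tends to $0$ at infinity, so it is c.m. by (F4). The choice $k=1$, $a=0$, $a'=1$ shows that $f$ is smooth on $(0,\infty)$.

Now take $a=1$ and $a'=1+h$. As $h\to0$, the function $h^{-k}v(x)$ tends to $x^{-1}f^{(k)}(1/x)$, which is therefore c.m. for $1\le k\le n$. In particular $f',\dots,f^{(n)}\ge0$. Finally, $f(0)$ is a diagonal value of the kernel, so $f\ge f(0)\ge0$. ∎

For $f(t)=t^\alpha$ we have $x^{-1}f^{(n)}(1/x)=[\alpha]_n\,x^{\,n-1-\alpha}$. Condition (c) therefore holds for every positive $\alpha\ge n-1$. Together with Proposition 1, this proves Theorem 1(a).

The kernels in Theorem 3 may share variables. For instance, the Bray–Curtis and Tanimoto similarities on $(0,\infty)^n$,

$$\frac{2\sum_j\min(x_j,y_j)}{\sum_j(x_j+y_j)}\qquad\text{and}\qquad\frac{\sum_j\min(x_j,y_j)}{\sum_j\max(x_j,y_j)},$$

are sums of $n$ quotient kernels. Their powers with $\alpha\ge n-1$ are thus p.s.d.

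For the Canberra kernel, the critical exponent also marks the point beyond which arbitrary data can be interpolated.

**Corollary 1.** *Let all the similarities in (1) be $s_{Can}$. If $\alpha>n-1$, every kernel matrix of $S^\alpha$ at distinct points is positive definite. If $\alpha\in\mathbb N$ and $\alpha\le n-1$, some such matrix is singular.*

PROOF. By (11), $G_\lambda(w\,s_{Can})$ is the Gram kernel, in $L^2(d\tau/\tau)$, of the functions $\tau\mapsto e^{-\tau x}\,\mathbf 1[\tau>\lambda/(2wx)]$. These jump at different places for different $x$, so they are linearly independent. The same is then true of their tensor products at distinct vectors $\mathbf x$. For $f(t)=(c+t)^\alpha$ with $\alpha>n-1$ we have $\rho_n\ne0$. The term (14) with $J=\{1,\dots,n\}$ is therefore positive definite, and the other terms are p.s.d.

If $\alpha\le n-1$ is an integer, each term in the expansion of $S^\alpha$ omits some variable. On a grid with two values in each variable, the vector of alternating signs is then a null vector. ∎

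Szegő's theorem, in the form given by Scott and Sokal (2014), says that $\big(x_1\cdots x_n\sum_j1/x_j\big)^{-\beta}$ is completely monotone on $(0,\infty)^n$ for $\beta\ge1/2$. This means that its partial derivatives of order $k$, multiplied by $(-1)^k$, are non-negative. We obtain a companion for positive powers.

**Corollary 2.** *For $\alpha>0$, the function $(1/x_1+\dots+1/x_n)^\alpha$ is completely monotone on $(0,\infty)^n$ if and only if $\alpha\in\mathbb N$ or $\alpha\ge n-1$.*

PROOF. The integer case is clear. For $\alpha\ge n-1$, put $t_j=1/x_j$ in (9) and (14). By (10), the function is the Laplace transform of a positive measure on $[0,\infty)^n$. In the remaining cases $k=\lceil\alpha\rceil+1\le n$, and applying $(-1)^k\partial_1\cdots\partial_k$ gives $[\alpha]_k\,(\sum_j 1/x_j)^{\alpha-k}(x_1\cdots x_k)^{-2}<0$. ∎

## 6 Sums of Gower similarities

Gower's similarity has a weaker property than the one in Lemma 4. This raises the exponent by one unit in total, whatever the number of variables. For $r>0$ let

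$$H_r(t)=\int_0^te^{-ru}\,du=\frac{1-e^{-rt}}{r}.$$

**Definition 2 (dominant kernel).** *A kernel $K\ge0$ is dominant if $K+H_r(K)$ and $K-H_r(K)$ are p.s.d. for every $r>0$.*

A dominant kernel is p.s.d. Its positive multiples are dominant, because $H_r(wt)=wH_{rw}(t)$.

**Lemma 5.** *The similarity $s_{Gow}$ is dominant, and so is every quotient kernel.*

PROOF. The functions $\cos\omega_lu$, with $\omega_l=(l+\frac12)\pi$ and $l\ge0$, form an orthogonal basis of $L^2(0,1)$. Writing $\omega=\omega_l$, integration by parts gives

$$A_l=\int_0^1(1-u)\cos\omega u\,du=\frac1{\omega^2},\qquad B_l=\int_0^1H_r(1-u)\cos\omega u\,du=\frac{(-1)^lr+\omega e^{-r}}{\omega(r^2+\omega^2)}.$$

We claim that $|B_l|\le A_l$. It suffices to show that $r(\omega-r)\le\omega^2(1-e^{-r})$. This follows from $1-e^{-r}\ge r/(1+r)$ and from

$$(\omega-r)(1+r)\le\tfrac14(\omega+1)^2\le\omega^2 .$$

Both cosine series converge uniformly, so for $x,y\in[0,1]$

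$$s_{Gow}\pm H_r(s_{Gow})=2\sum_{l\ge0}(A_l\pm B_l)\cos\omega_l(x-y).$$

Every term is p.s.d., which proves the first assertion.

For the second, integrate the identities $1=\int p_u(z)\,dz$ and $e^{-ru}=\int\cos(2\sqrt r\,\mathrm{Re}\,z)\,p_u(z)\,dz$ over $u\in[0,t]$. This yields

$$t\pm H_r(t)=\frac1\pi\int_{\mathbb C}\big(1\pm\cos(2\sqrt r\,\mathrm{Re}\,z)\big)\,G_{|z|^2}(t)\,dz,$$

and Lemma 4 applies. ∎

**Theorem 4.** *If $K_1,\dots,K_n$ are dominant kernels on a common set, $c\ge0$ and $\alpha\ge n$, then $(c+K_1+\dots+K_n)^\alpha$ is p.s.d.*

PROOF. Let $F_J^\alpha$ be the kernel $\Delta_Jf(c)$, with $f(t)=t^\alpha$ and $t_j=K_j$. By (9), it suffices to show that $F_J^\alpha$ is p.s.d. whenever $\alpha\ge|J|$. For empty $J$ it is a non-negative constant, so let $k=|J|\ge1$.

*First step.* If $\alpha=k$, then $F_J^\alpha=k!\prod_{j\in J}K_j$. Now let $\alpha=k+\beta$ with $0<\beta<1$. The kernel $F^\alpha_J$ is the integral of $[\alpha]_k(c+\sum u_j)^\beta$ over the box $\prod_{j\in J}[0,K_j]$. The formula $t^\beta=\frac{\beta}{\Gamma(1-\beta)}\int_0^\infty(1-e^{-rt})\,r^{-1-\beta}dr$ turns it into

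$$F_J^\alpha=\frac{[\alpha]_k\,\beta}{\Gamma(1-\beta)}\int_0^\infty\Big(\prod_{j\in J}K_j-e^{-rc}\prod_{j\in J}H_r(K_j)\Big)\frac{dr}{r^{1+\beta}}.$$

The kernels $P_j^\pm=\frac12(K_j\pm H_r(K_j))$ are p.s.d. Substituting $K_j=P_j^++P_j^-$ and $H_r(K_j)=P_j^+-P_j^-$, the expression in parentheses becomes

$$\sum_{\epsilon\in\{\pm1\}^J}\Big(1-e^{-rc}\prod_{j\in J}\epsilon_j\Big)\prod_{j\in J}P_j^{\epsilon_j}.$$

All the coefficients are non-negative, so $F_J^\alpha$ is p.s.d.

*Second step.* For $\alpha\ge k+1$ we use the product rule for differences, applied to $t\cdot t^{\alpha-1}$:

$$F_J^\alpha=\Big(c+\sum_{j\in J}K_j\Big)F_J^{\alpha-1}+\sum_{j\in J}K_j\,F_{J\setminus\{j\}}^{\alpha-1}.$$

The claim follows by induction on $\lfloor\alpha\rfloor$. ∎

Proposition 1 does not exclude the exponents between $n-1$ and $n$. They fail because of the behaviour of the kernel at opposite corners of the cube.

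**Proposition 2.** *Let all the similarities in (1) be $s_{Gow}$ and let $c=0$. If $0<\alpha<n$ and $\alpha\notin\mathbb N$, then $S^\alpha$ is not p.s.d.*

PROOF. Let $f(t)=t^\alpha$, $W=\sum w_j$ and $0<\varepsilon<1/2$. Let $Q$ be the bilinear form that $S^\alpha$ defines on finitely supported measures. For $\mu=(\delta_0-\delta_\varepsilon)^{\otimes n}$ and $\mu'=(\delta_1-\delta_{1-\varepsilon})^{\otimes n}$, computing one variable at a time gives

$$Q(\mu,\mu)=Q(\mu',\mu')=2^n\,\Delta_{\varepsilon w_1}\cdots\Delta_{\varepsilon w_n}f\big((1-\varepsilon)W\big)=O(\varepsilon^n),$$

$$Q(\mu,\mu')=\Delta^2_{\varepsilon w_1}\cdots\Delta^2_{\varepsilon w_n}f(0)=\varepsilon^\alpha\,\Delta^2_{w_1}\cdots\Delta^2_{w_n}f(0).$$

The last difference is non-zero by Lemma 1. Since $\alpha<n$, the Cauchy–Schwarz inequality for $Q$ fails when $\varepsilon$ is small. ∎

Lemma 5, Theorem 4 and Proposition 2 prove Theorem 1(b).

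## 7 Kernels defined on mixed vectors

Data often contain variables of several types. The three cases combine by a simple count.

**Theorem 5.** *Let the $s_j$ in (1) be any of (2)–(8), with exactly $q$ of them equal to $s_{TrE}$ and exactly $g$ equal to $s_{Gow}$. Let $\alpha>0$.*

*(a) If $g=0$, then for each fixed choice of $c$ and of the weights, $S^\alpha$ is p.s.d. if and only if $\alpha\in\mathbb N$ or $\alpha\ge n+q-1$.*

*(b) If $g\ge1$, then $S^\alpha$ is p.s.d. for all choices of $c$ and of the weights if and only if $\alpha\in\mathbb N$ or $\alpha\ge n+q$.*

PROOF. The case $q=n$ is Theorem 1(c), so let $q<n$. Let $f(t)=t^\alpha$ and let $R$ be the weighted sum of the $n-q$ non-truncated similarities.

Suppose that $\alpha$ reaches the stated threshold, and let $0\le k\le2q$. Then $\alpha-k\ge n-q-1\ge0$ in case (a), and $\alpha-k\ge n-q$ in case (b). Hence $f^{(k)}(c+R)=[\alpha]_k(c+R)^{\alpha-k}$ is p.s.d. for $c>0$. This is trivial if $\alpha=k$. Otherwise it follows from Theorem 1(a) in the first case, and from Lemma 5 and Theorem 4 in the second. Lemma 3 shows that $S^\alpha$ is p.s.d. for $c>0$, and $c=0$ follows by continuity.

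Proposition 1 gives necessity in (a). In (b) it leaves only the range $n+q-1<\alpha<n+q$. Suppose that such an $\alpha$ were valid for all weights, with $c=0$. Give weight $1$ to the Gower variables, $2h$ to the truncated ones and $h$ to the others. Let $R_0$ be the sum of the $g$ Gower similarities and let $k=n+q-g$.

By Lemma 2, $(\Delta_h^kf)(R_0)$ is p.s.d. Since $\alpha>k$, we have $f\in C^k[0,\infty)$ and $[\alpha]_k>0$. Dividing by $h^k$ and letting $h\to0$ shows that $R_0^{\alpha-k}$ is p.s.d. But $g-1<\alpha-k<g$, which contradicts Proposition 2. ∎

## 8 Conclusions

The degree of a polynomial kernel built on the similarities (2)–(8) can be treated as a real parameter above a threshold set by the variables. For $n$ variables the sharp thresholds are $n-1$ for the Canberra kernel and its relatives, $n$ for Gower's kernel on the unit cube, and $2n-1$ for the truncated Euclidean kernel. We have also described all the continuous Hadamard functions that are valid for every sum of $n$ quotient kernels, and those valid for every weighted and shifted sum of $n$ truncated similarities.

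Two finer questions remain open. Theorem 3 is exact for the class of quotient kernels, but for the Canberra kernel alone it only supplies a sufficient condition on a general function $f$. Also, when Gower variables are mixed with other types or shifted by a constant $c>0$, we have not decided which exponents between $n+q-1$ and $n+q$ are valid for one particular choice of weights.
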